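# A Short Proof of the Formula for the Regularization Strength Selected by NIC

Claude

*Autonomous unpublished manuscript*

The strength of a regularization term can be chosen by minimizing a network information criterion (NIC). Park, Murata, and Amari obtained an asymptotic formula for the minimizer of their modified NIC through a sequence of tensor expansions. We prove their formula, with error rates, by differentiating one quadratic form along the regularization path. The same derivative, combined with an exchange of two observations, gives the strength that minimizes the expected generalization error. No stochastic expansion of an estimator is needed. The argument also shows that the published expression for this second strength lacks a factor 2 in its bias term. We prove the corrected expression and confirm it on an exactly solvable model.

## 1 Introduction

Suppose that a network is trained on $n$ examples with a penalty of weight $\alpha/n$. For bounded $\alpha$, the penalty changes the expected generalization error only at order $1/n^2$. The choice of $\alpha$ has therefore been treated as a problem in higher-order asymptotics.

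Park, Murata, and Amari (2004), referred to below as PMA, studied this problem using the NIC of Murata, Yoshizawa, and Amari (1994) and earlier work of Amari and Murata (1997). Their main result, theorem 2 together with equation 2.24, gives the minimizer of a modified NIC in terms of sample moments and shows that it is within $O_p(n^{-1/2})$ of an explicit constant. Their theorem 1 asserts that this constant minimizes the expected generalization error. The derivation expands the unregularized estimator to second order, then the shift caused by the penalty, and then the generalization error. The training error and the two matrices in the criterion are expanded separately.

Related criteria go back to the regularization information criterion of Shibata (1989). Murata and Park (2009) and Ueki and Fueda (2010) also treat tuning by information criteria. We have not compared the full texts of these two works with ours, and we claim no priority for the corrected constant given below. Gotoh, Kim, and Lim (2021, proposition 4.1) expand the out-of-sample performance of distributionally robust estimators with a remainder $o(1/n)$. Dæhlen, Hjort, and Hobæk Haff (2026) give a limit theory for tuned estimators on a scale where the trace term of an information criterion is negligible. Neither of these two results resolves the order needed here.

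In this note, we differentiate exact formulas and take limits only at the end. One application of the chain rule, lemma 2, yields PMA's theorem 2 and equation 2.24 in full. The same lemma handles the generalization error, for which consistency of the estimator then suffices. PMA's theorem 1 is false in general, so we prove it in corrected form and determine exactly when the printed form holds.

The ingredients have precedents. Implicit differentiation with respect to a regularization parameter is standard (Bengio, 2000). The link between the bias of an estimator and the gradient of an information-criterion penalty appears in Kosmidis and Lunardon (2021). The exchange of a training example with a test example comes from stability theory (Bousquet & Elisseeff, 2002). Differentiation in the weight of an example is the infinitesimal jackknife (Jaeckel, 1972), and the passage from a one-example perturbation to a trace penalty is due to Stone (1977).

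## 2 Theory of the Regularization Path

**2.1 Setting.** Let $z_1,\dots,z_n$ be independent copies of $Z$, let $d(z,\theta)$ be a loss, and let $r(\theta)$ be a regularization function. Write

$$
d_p=d(z_p,\cdot),\qquad L_n=\frac1n\sum_{p=1}^n d_p,\qquad L=E[d(Z,\cdot)],\qquad \lambda=\frac{\alpha}{n}.
$$

The estimator $\bar\theta$ minimizes $L_n+\lambda r$ over a compact convex set $\Theta\subset\mathbb R^m$, with ties broken lexicographically. Its value at $\lambda=0$ is $\hat\theta$. Let $\|F\|_k$ be the largest supremum norm on $\Theta$ among the partial derivatives of $F$ of orders $0,\dots,k$.

PMA leave their regularity conditions implicit. We use the following ones.

- **(R1)** The functions $d(z,\cdot)$ and $r$ are $C^4$, and $M(Z)=1+\|d(Z,\cdot)\|_4$ has a finite fourth moment.
- **(R2)** $L$ has a unique minimizer $\theta^*$, which is interior to $\Theta$. The matrix $\nabla^2L(\theta^*)$ is positive definite, and $\nabla r(\theta^*)\ne0$.

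Fourth derivatives also underlie the remainders in PMA's appendix D, and the last two requirements of (R2) are needed for their formulas to be defined. The loss need not be convex, and the model need not be correctly specified. For a network with several equivalent optima, $\Theta$ can be a ball around one of them.

Define the moments

$$
Q=E[\nabla^2d],\quad G=E[\nabla d\,\nabla d^\top],\quad T=E[\nabla^3d],\quad S_{jkl}=E[\partial_j\partial_kd\;\partial_ld].
$$

With $q^{ij}$ denoting the entries of $Q^{-1}$, PMA's bias vector is

$$
b^i=\sum_{jkl}q^{ij}q^{kl}\Big(S_{jkl}-\frac12\sum_{k'l'}q^{k'l'}T_{jkk'}G_{ll'}\Big).
$$

We use this only as a definition. The results involve three scalars,

$$
\kappa=\nabla r^\top Q^{-1}\nabla r,\qquad \beta=b^\top\nabla r,\qquad \gamma=\operatorname{tr}\{Q^{-1}GQ^{-1}\nabla^2r\}.
$$

A star means that these quantities are computed at $\theta^*$ under the true distribution. A hat means that they are computed at $\hat\theta$ under the empirical distribution. In either case, with $u=Q^{-1}\nabla r$ and $v=Q^{-1}\nabla d$, the definitions read

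$$
2\beta=E\big[2u^\top\nabla^2d\,v-T(u,v,v)\big],\qquad \gamma=E\big[v^\top\nabla^2r\,v\big]. \tag{2.1}
$$

Throughout, $C$ denotes a constant that does not depend on $n$ or the sample.

**2.2 Derivatives Along the Path.** The first lemma is a routine localization.

**Lemma 1.** *There are $\delta>0$ and a ball $B$ about $\theta^*$, interior to $\Theta$, on which $|\nabla r|$ is bounded away from zero, with the following property. If $F$ is $C^2$ and $\|F-L\|_2\le3\delta$, then $\nabla^2F\succeq Q^*/2$ on $B$, and $F$ has a unique minimizer. This minimizer is interior to $B$ and within $C|\nabla F(\theta^*)|$ of $\theta^*$.*

*Moreover, if $E[M^{2k}]<\infty$ for a positive integer $k$, then for each $\eta>0$,*

$$
P(\|L_n-L\|_3>\eta)=O(n^{-k}). \tag{2.2}
$$

Fix $\varepsilon>0$ with $\varepsilon\|r\|_2\le\delta$. All minimizations in $\alpha$ are over $|\alpha|\le\varepsilon n$, which expresses PMA's assumption that $\alpha/n$ is small. The next lemma contains the calculation on which both theorems rest. A prime denotes $d/d\lambda$.

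**Lemma 2.** *Let $F$ be $C^4$ with $\|F-L\|_3\le\delta$. For $|\lambda|\le\varepsilon$, evaluate all functions at the minimizer $\theta(\lambda)$ of $F+\lambda r$, and put $u=(\nabla^2F+\lambda\nabla^2r)^{-1}\nabla r$. Then $\nabla r^\top u$ lies between two positive constants, and*

$$
\big(F(\theta(\lambda))\big)'=\lambda\,\nabla r^\top u. \tag{2.3}
$$

*For $c\in\{1,2\}$ and any $C^2$ function $h$, put $H=\nabla^2F+c\lambda\nabla^2r$ and $v=H^{-1}\nabla h$. Then*

$$
-\big(\nabla h^\top H^{-1}\nabla h\big)'
=2u^\top\nabla^2h\,v-\nabla^3(F+c\lambda r)(u,v,v)+c\,v^\top\nabla^2r\,v. \tag{2.4}
$$

The lemmas are proved in appendixes A and B. Comparing equations 2.1 and 2.4 shows the idea: at $\lambda=0$, with $h$ the loss of one example, the right side of equation 2.4 averages to $2\beta+c\gamma$.

**2.3 Regularization Strength.** We number the theorems as in PMA. The first concerns the expected generalization error $R_n(\alpha)=E[L(\bar\theta)]$ for deterministic $\alpha$.

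**Theorem 1.** *Assume (R1), (R2), and $E[M^6]<\infty$. Uniformly for $\alpha$ in bounded sets,*

$$
n^2\{R_n(\alpha)-R_n(0)\}\longrightarrow\frac12\kappa^*\alpha^2-(2\beta^*+\gamma^*)\alpha. \tag{2.5}
$$

*Any sequence of strengths minimizing $R_n$, exactly or to within $o(n^{-2})$, converges to*

$$
\alpha_{\rm gen}=\frac{2\beta^*+\gamma^*}{\kappa^*}. \tag{2.6}
$$

The proof is in appendix C. PMA's equation 2.18 has $\beta^*$ in place of $2\beta^*$. We return to this difference in section 4.

The main theorem concerns PMA's modified criterion. With everything evaluated at $\bar\theta$, let

$$
\bar G=\frac1n\sum_{p=1}^n(\nabla d_p+\lambda\nabla r)(\nabla d_p+\lambda\nabla r)^\top,\qquad
K_c(\lambda)=\operatorname{tr}\{(\nabla^2L_n+c\lambda\nabla^2r)^{-1}\bar G\}.
$$

The criterion, their equation 2.22, is

$$
NIC_{\rm reg}(\alpha)=L_n(\bar\theta)+\frac1{2n}K_2(\lambda).
$$

**Theorem 2.** *Assume (R1) and (R2). With probability tending to one, $NIC_{\rm reg}$ is defined and attains its minimum on $|\alpha|\le\varepsilon n$. Every minimizer $\hat\alpha$ satisfies*

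$$
\hat\alpha=\frac{\hat b^\top\nabla r(\hat\theta)+\operatorname{tr}\{\hat Q^{-1}\hat G\hat Q^{-1}\nabla^2r(\hat\theta)\}}{\nabla r(\hat\theta)^\top\hat Q^{-1}\nabla r(\hat\theta)}+O_p\Big(\frac1n\Big), \tag{2.7}
$$

*and*

$$
\hat\alpha=\frac{\beta^*+\gamma^*}{\kappa^*}+O_p\Big(\frac1{\sqrt n}\Big). \tag{2.8}
$$

The proof, in appendix D, does not use theorem 1. Equation 2.7 is PMA's theorem 2 with an explicit error rate. Equation 2.8 is their equation 2.24, with $\alpha_{\rm opt}$ given by their formula 2.18. If only $\alpha\ge0$ is allowed, the same proofs give the positive parts of the ratios in equations 2.6 to 2.8.

## 3 A Consistent Criterion

The constants in equations 2.6 and 2.8 differ by $\beta^*/\kappa^*$. The difference disappears if we use the unmodified trace term,

$$
RIC(\alpha)=L_n(\bar\theta)+\frac1nK_1(\lambda).
$$

This criterion is of Shibata's form, and it is also the right side of PMA's equation 2.21.

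**Corollary 3.** *Under the assumptions of theorem 1, every minimizer of $RIC$ equals $\alpha_{\rm gen}+O_p(n^{-1/2})$. The same holds for $NIC_{\rm reg}$ if and only if $\beta^*=0$.*

The first assertion is proved along with theorem 2, and the second follows from equations 2.6 and 2.8. Thus PMA's theorem 1 holds as printed exactly when $\beta^*=0$. This includes correctly specified linear regression with squared loss, where $S^*$ and $T^*$ vanish.

## 4 Toy Problem

The factor 2 can be checked independently of our proofs, using gaussian noise and weight decay. Take

$$
d(y,\theta)=\frac12\Big(y-\frac{\theta^2}2\Big)^2,\qquad r(\theta)=\frac{\theta^2}2,\qquad \Theta=[0,\sqrt2],
$$

with $y=\frac12+\xi$ and $\xi\sim N(0,1)$. All our assumptions hold, with $\theta^*=1$. The first three derivatives of $d$ at $\theta^*$ are $-\xi$, $1-\xi$, and $3$. Hence $Q^*=G^*=S^*=1$ and $T^*=3$, so

$$
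\kappa^*=1,\qquad\beta^*=-\frac12,\qquad\gamma^*=1.
$$

PMA's formula gives the optimal strength $1/2$, whereas equation 2.6 gives $0$.

Now solve the model directly. In terms of $\mu=\theta^2/2$, the regularized loss is $\frac12(\mu-\bar y+\lambda)^2$ plus a constant, where $\bar y$ is the sample mean. Its minimizer is the point of $[0,1]$ nearest to $\bar y-\lambda$. With $\bar\xi\sim N(0,1/n)$, it follows that

$$
R_n(\alpha)=\frac12+\frac12E\Big[\min\Big\{\Big(\bar\xi-\frac\alpha n\Big)^2,\frac14\Big\}\Big].
$$

For bounded $\alpha$, this equals $\frac12+\frac1{2n}+\frac{\alpha^2}{2n^2}$ up to an exponentially small error. The optimal strength is therefore $0$.

The discrepancy originates in PMA's lemma 2. It states the shift $\bar\theta-\hat\theta$ with $Q^{*-1}$ and a remainder $O_p(n^{-2})$, but its proof, their equation B.7, produces $\hat Q^{-1}$. The replacement causes an error of order $n^{-3/2}$. This error is correlated with $\hat\theta-\theta^*$, so it contributes to $R_n$ at order $n^{-2}$.

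## 5 Conclusion and Discussion

The strength selected by NIC and the strength that is best for generalization both follow from equation 2.4. For the criterion, we apply it to the loss of one example. For the generalization error, we apply it to the difference between the losses of two examples. This single identity replaces the separate expansions in PMA's four appendixes, and the bias and covariance of the estimator never have to be derived.

The correction has a small effect on the error itself. By equation 2.5, using PMA's constant in place of $\alpha_{\rm gen}$ costs $(\beta^*)^2/(2\kappa^*n^2)+o(n^{-2})$. As in PMA, optimality here refers to deterministic strengths, and the Hessian at the optimum is nonsingular. The risk under a data-dependent strength and the case of singular networks require further arguments.

## Appendix A. Proof of Lemma 1

Choose $B$ so small that $\nabla^2L\succeq\frac34Q^*$ and $|\nabla r|\ge\frac12|\nabla r(\theta^*)|$ on it. Outside the interior of $B$, the function $L-L(\theta^*)$ has a positive lower bound by compactness. For small $\delta$, therefore, $F>F(\theta^*)$ there, while $\nabla^2F\succeq Q^*/2$ on $B$. Strong convexity on $B$ gives uniqueness and the distance bound.

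If $\frac1n\sum_pM(z_p)\le E[M]+1$, the derivatives of $L_n-L$ of order at most three have a fixed Lipschitz constant. If one of them exceeds $\eta$ in absolute value somewhere, it then exceeds $\eta/2$ at a point of a fixed finite net. So the event in equation 2.2 is covered by finitely many events, on each of which an average of $n$ centered i.i.d. variables exceeds a positive constant in absolute value. Such an average has $2k$th moment $O(n^{-k})$, and Markov's inequality finishes the proof. ∎

## Appendix B. Proof of Lemma 2

By lemma 1, $\theta(\lambda)\in B$, and $H$ is bounded with $H\succeq Q^*/2$ for $c=1,2$. This gives the bounds on $\nabla r^\top u$. The implicit function theorem, applied to $\nabla F+\lambda\nabla r=0$, shows that $\theta(\lambda)$ is $C^3$ with $\theta'=-u$. Since $\nabla F=-\lambda\nabla r$, equation 2.3 follows.

For equation 2.4, substitute

$$
(\nabla h)'=-\nabla^2h\,u,\qquad H'=c\nabla^2r-\nabla^3(F+c\lambda r)(u,\cdot,\cdot)
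$$

into $(\nabla h^\top H^{-1}\nabla h)'=2v^\top(\nabla h)'-v^\top H'v$. ∎

## Appendix C. Proof of Theorem 1

*An exact formula.* Take the sample from an infinite i.i.d. sequence $z_0,z_1,\dots$, with $z_0$ as a test example. Put $h=d_0-d_1$ and $F_t=L_n+th/n$ for $0\le t\le1$, and let $\theta_t$ minimize $F_t+\lambda r$. Thus $\theta_0=\bar\theta$, and $\theta_1$ is the estimator with $z_1$ replaced by $z_0$.

We have $E[d_0(\theta_0)]=R_n(\alpha)$ by independence and $E[d_1(\theta_0)]=E[L_n(\theta_0)]$ by symmetry. Exchanging $z_0$ and $z_1$ gives $E[h(\theta_0)]=-E[h(\theta_1)]$. Hence

$$
R_n(\alpha)=E[W],\qquad W=L_n(\theta_0)+\frac12\{h(\theta_0)-h(\theta_1)\}.
$$

Let $A$ be the event that $\|F_t-L\|_3\le\delta$ for $t=0,1$, and hence for all $t\in[0,1]$. By equation 2.2, $P(A^c)=O(n^{-3})$. The sixth moment of $W$ is bounded, so Hölder's inequality gives $E[|W|1_{A^c}]=O(n^{-5/2})$ uniformly in $\alpha$.

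On $A$, the implicit function theorem shows that $\theta_t$ is $C^3$ in $(t,\lambda)$, with $\partial_t\theta_t=-H_t^{-1}\nabla h/n$, where $H_t=\nabla^2(F_t+\lambda r)$. Therefore

$$
W=L_n(\theta_0)+\frac1{2n}\int_0^1\big(\nabla h^\top H_t^{-1}\nabla h\big)(\theta_t)\,dt. \tag{C.1}
$$

*Its derivative.* Let $J_t$ be the right side of equation 2.4 for $F=F_t$ and $c=1$. On $A$, we have $|J_t|\le C\{M(z_0)+M(z_1)\}^2$. With $\nabla r^\top u$ taken at $t=0$, the functions

$$
a_n(\alpha)=E[1_A\nabla r^\top u],\qquad e_n(\alpha)=\frac12E\Big[1_A\int_0^1J_t\,dt\Big]
$$

are thus uniformly bounded. Differentiate equation C.1 by lemma 2, integrate from $0$ to $\alpha$, and take expectations. Uniformly for $|\alpha|\le\varepsilon n$, this gives

$$
n^2\{R_n(\alpha)-R_n(0)\}=\int_0^\alpha\{x\,a_n(x)-e_n(x)\}\,dx+O(n^{-1/2}). \tag{C.2}
$$

*The limit.* Fix $\alpha$. By equation 2.2 and the Borel–Cantelli lemma, $\sup_t\|F_t+\lambda r-L\|_3\to0$ almost surely. Hence $1_A\to1$, $\theta_t\to\theta^*$, and

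$$
J_t\longrightarrow 2u^\top\nabla^2h\,v-T^*(u,v,v)+v^\top\nabla^2r\,v.
$$

Here everything on the right is evaluated at $\theta^*$, with $u=Q^{*-1}\nabla r$ and $v=Q^{*-1}\nabla h$.

This limit is quadratic in $h=d_0-d_1$. Its cross terms have mean zero, because $z_0$ and $z_1$ are independent and $E[\nabla d(Z,\theta^*)]=0$. By equation 2.1, its mean is therefore $2(2\beta^*+\gamma^*)$. Dominated convergence gives $a_n(\alpha)\to\kappa^*$ and $e_n(\alpha)\to2\beta^*+\gamma^*$. Applied again in equation C.2, it gives equation 2.5 uniformly on bounded sets.

Finally, $a_n$ is bounded below by a constant $a>0$ for large $n$, so the right side of equation C.2 is at least $a\alpha^2/2-C|\alpha|-1$. Comparison with $\alpha=0$ shows that approximate minimizers are bounded. They therefore converge to the vertex of the parabola in equation 2.5. ∎

## Appendix D. Proof of Theorem 2

Work on the event that $\|L_n-L\|_3\le\delta$ and $\frac1n\sum_pM(z_p)^2\le E[M^2]+1$, whose probability tends to one. Apply lemma 2 with $F=L_n$. Since $\frac1n\sum_p\nabla d_p=-\lambda\nabla r$ at $\bar\theta$,

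$$
K_c(\lambda)=\frac1n\sum_{p=1}^n\nabla d_p^\top H^{-1}\nabla d_p-\lambda^2\,\nabla r^\top H^{-1}\nabla r.
$$

Average equation 2.4 over $h=d_1,\dots,d_n$ at $\lambda=0$. By equation 2.1,

$$
-K_c'(0)=2\hat\beta+c\hat\gamma. \tag{D.1}
$$

By equation 2.3, the derivative of the criterion is exactly

$$
n^2\frac{d}{d\alpha}NIC_{\rm reg}=\alpha\,\nabla r^\top u+\frac12K_2'(\lambda). \tag{D.2}
$$

The functions $\nabla r^\top u$ and $K_c'$ are bounded and Lipschitz on $|\lambda|\le\varepsilon$, with fixed constants. Indeed, they and their derivatives are polynomials in quantities bounded on our event: $\lambda$, the inverse Hessians, derivatives of $r$, and sample means of products of at most two derivatives of $d$. No derivative has order above four.

Since $\nabla r^\top u$ is bounded below by a positive constant, expression D.2 has the sign of $\alpha$ when $|\alpha|>C$. For large $n$, every minimizer is thus a zero of expression D.2 with $|\hat\alpha|\le C$. There $\lambda=O(1/n)$, so equation D.1 gives

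$$
\hat\alpha=-\frac{K_2'(\lambda)}{2\,\nabla r^\top u}=\frac{\hat\beta+\hat\gamma}{\hat\kappa}+O\Big(\frac1n\Big).
$$

This is equation 2.7.

By lemma 1, $|\hat\theta-\theta^*|\le C|\nabla L_n(\theta^*)|=O_p(n^{-1/2})$. The sample means defining $\hat Q,\hat G,\hat S,\hat T$ are Lipschitz in $\theta$ with a fixed constant, and their summands at $\theta^*$ have finite variance. They are therefore within $O_p(n^{-1/2})$ of $Q^*,G^*,S^*,T^*$. The ratio $(\beta+\gamma)/\kappa$ is a smooth function of these moments and of $\nabla r$ and $\nabla^2r$ near their starred values. Equation 2.8 follows.

For $RIC$, replace $\frac12K_2'$ by $K_1'$ in equation D.2. The same argument gives the minimizer $(2\hat\beta+\hat\gamma)/\hat\kappa+O_p(1/n)=\alpha_{\rm gen}+O_p(n^{-1/2})$, as asserted in corollary 3. ∎
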